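# Global convergence of a primal-dual interior-point method for nonlinear programs with locally Lipschitz, sampled data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Griva, Shanno, Vanderbei and Benson analyzed a primal-dual interior-point method under assumptions on the problem alone. They require Lipschitz Hessians, exact evaluations, a growth condition and nondegenerate minima. We give a randomized interior-point method that needs only locally Lipschitz functions, one bounded level set of the constraint violation, and unbiased samples of the data with locally bounded variance.

With probability one its primal iterates are bounded and every limit point is Clarke stationary for the $l_2$ norm of the violation. If all feasible limit points are regular, they are all KKT points. For $C^1$ constraints, regularity follows from a local error bound. Unless a feasible limit point fails to be regular, accuracy $\varepsilon$ asymptotically costs $O(\varepsilon^{-4})$ derivative samples and $O(\varepsilon^{-2})$ samples of constraint values, up to logarithms. Under global bounds and global regularity, with known constants, these counts hold without logarithms and independently of the number of variables, and both exponents are optimal.

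*Key words:* Interior-point method, primal-dual, nonsmooth optimization, stochastic constraints, convergence analysis.

## 1. Introduction

Convergence proofs in nonlinear programming often assume that the iterates are bounded. Griva, Shanno, Vanderbei and Benson [16] avoided this assumption. Their Theorem 1 states that every limit point of their method is stationary for the $l_2$ norm of the constraint violation, and that a feasible limit point is first-order optimal. It assumes an objective bounded from below, coercivity and growth conditions on the constraints, second-order conditions at all minima of the problem and of its barrier subproblems, and Lipschitz Hessians. For smooth, exactly known data, other interior-point methods reach a KKT point, an infeasible stationary point or a degenerate point [6,12]. The method of [17] also detects unboundedness.

Less is known for other data. For nonsmooth constraints, the gradient sampling method of Curtis and Overton [10] needs exact values, continuous differentiability on an open dense set, and bounds along the iterates. Grimmer and Jia [15] treat general Lipschitz constraints, given exact values and a feasible start. The Lagrangian methods of [21] allow noise but need a chain rule along curves and a Sard-type condition. Without such structure, even the unconstrained subgradient method can stay bounded and approach no stationary point [13].

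Interior-point methods driven by samples have been studied for smooth data [8,9]. For sampled nonconvex constraints, the best total sample counts known to us are of order $\varepsilon^{-6}$ for weakly convex data [4,19] and $\varepsilon^{-5}$ for smooth data with variance reduction [1,18]. They assume constraint qualifications.

In this paper we obtain the conclusions of [16, Theorem 1], for a new algorithm, when the functions are only locally Lipschitz and are known only through samples (Theorem 1). Of the five assumptions in [16] we keep only a weaker form of coercivity. The KKT conclusion needs a regularity condition at the limit points, which admits equality and redundant constraints. We also lower the sample count to $\varepsilon^{-4}$, which is optimal even without constraints (Theorem 2). For smooth exact data, optional Newton steps restore local quadratic convergence (Theorem 3).

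Several ingredients are borrowed. The merit function is the $l_2$ penalty-barrier function of Chen and Goldfarb [6]. The choice of directions by online gradient descent, with derivatives sampled at a random point of each step, is due to Cutkosky, Mehta and Orabona [11]. Tracking function values by linearization appears in [20], and restarting on expanding balls in [5].

The point that makes them work together is that the merit function is evaluated at the tracked constraint values. The large curvature of the barrier then multiplies only the squared steplength, and never the tracking error.

## 2. Problem formulation

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\mathbb R^n: h(x)\ge0\},\tag{1}$$

where $h=(h_1,\dots,h_m)$. An equality is written as two inequalities. We denote the Jacobian of $h$, where it exists, by $A(x)$. Vector norms are Euclidean and matrix norms are spectral. With $u^\pm=\max\{\pm u,0\}$ taken componentwise, the violation is

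$$V(x)=\|h(x)^-\|.$$

Introducing slacks $w$, a barrier parameter $\mu>0$ and a penalty parameter $1/\tau$ gives the problem

$$\min_{x,\;w>0}\ \tau f(x)+\|w-h(x)\|-\mu\sum_{i=1}^m\log w_i.\tag{2}$$

For a locally Lipschitz function $\phi$, let $\partial\phi$ be the Clarke subdifferential [7]. Let $\partial_r\phi(x)$ be the convex hull of the sets $\partial\phi(p)$ over $\|p-x\|\le r$, as in [14]. Since $\partial\phi$ is upper semicontinuous with compact convex values, we have the following property.

**(P)** If $x_l\to\bar x$, $r_l\to0$ and $v_l\in\partial_{r_l}\phi(x_l)$, then $\{v_l\}$ is bounded and its limit points lie in $\partial\phi(\bar x)$.

A point $x\in\Omega$ is a *KKT point* if for some $y\ge0$

$$0\in\partial f(x)-\sum_i y_i\,\partial h_i(x),\qquad y^Th(x)=0.\tag{3}$$

We measure the error in (3) by

$$\nu_r(x,y)=\operatorname{dist}\Big(0,\ \partial_rf(x)-\sum_i y_i\,\partial_rh_i(x)\Big)+V(x)+\sum_i y_i|h_i(x)|.\tag{4}$$

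For $C^1$ data, (3) is the usual KKT system. If the gradients are Lipschitz, (4) differs from the usual KKT residual by $O(r(1+\|y\|))$.

## 3. Assumptions

Let $x^0$ be the initial guess.

**B1.** The functions $f$ and $h_i$ are locally Lipschitz.

**B2.** For some $\omega>0$, the set $X_0=\{x:V(x)\le V(x^0)+\omega\}$ is bounded.

**B3.** At any point $p$ one can draw a *value sample* $H\in\mathbb R^m$ and a *derivative sample* $(g,J)\in\mathbb R^n\times\mathbb R^{m\times n}$. Each is a measurable function of $p$ and a new independent random seed. We have $\mathbb EH=h(p)$, $\mathbb Eg=\nabla f(p)$ and $\mathbb EJ=A(p)$. For every bounded set there is $L\ge1$ such that, on this set,

$$\mathbb E\|H-h(p)\|^2\le L^2,\qquad \mathbb E\|g\|^2\le L^2,\qquad \mathbb E\|J\|^2\le L^2.\tag{5}$$

The conditions on $(g,J)$ are required only for almost every $p$.

The algorithm knows neither $\omega$ nor $L$, and it never asks for a value of $f$. By Rademacher's theorem, exact evaluations satisfy B3 whenever B1 holds. If (5) holds on an open convex set, then $f$, $h$ and $V$ are $L$-Lipschitz there.

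Assumption B2 holds for every $x^0$ if $\min_ih_i(x)\to-\infty$ as $\|x\|\to\infty$, which is the first half of assumption A2 in [16]. It also holds for every $x^0$ for the constraints $e^{\pm x}-e^{-1}\ge0$, the example that [16] has to exclude.

We call $\bar x\in\Omega$ *regular* if there is $\kappa>0$ such that all infeasible $x$ near $\bar x$ satisfy

$$\operatorname{dist}\big(0,\partial_{\kappa V(x)}V(x)\big)\ge\kappa.\tag{6}$$

This inequality stays true if $\kappa$ is decreased. A related condition is used in [15].

**Lemma 1.** *Under B1, a point $\bar x\in\Omega$ is regular in either of the following cases.*

*(a) No limit $y$ of vectors $h(x)^-/V(x)$, as $x\to\bar x$ with $x\notin\Omega$, satisfies $0\in\sum_iy_i\,\partial h_i(\bar x)$.*

*(b) Near $\bar x$, each $h_i$ is the sum of a $C^1$ function and a concave function, and $\operatorname{dist}(x,\Omega)\le cV(x)$ for some $c>0$.*

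**Proof.** For infeasible $p$ put $y(p)=h(p)^-/V(p)$. The chain rule [7, Theorem 2.3.9] gives $\partial V(p)\subset-\sum_iy_i(p)\,\partial h_i(p)$.

(a) Suppose $\bar x$ is not regular. Then there are infeasible $x_l\to\bar x$ and $v_l\in\partial_{r_l}V(x_l)$, with $r_l=V(x_l)/l$ and $v_l\to0$. For $\|p-x_l\|\le r_l$ we have $y(p)=y(x_l)+O(1/l)$. Hence $v_l$ lies within $O(1/l)$ of $-\sum_iy_i(x_l)\,\partial_{r_l}h_i(x_l)$. By (P), any limit point of $\{y(x_l)\}$ violates the hypothesis.

(b) Let $x$ be infeasible and near $\bar x$, and let $z$ be a feasible point nearest to $x$. Let $L$ be a local Lipschitz constant of $h$, and put $\kappa=\min\{1/(8L),1/(2c)\}$. Take $\|p-x\|\le\kappa V(x)$ and $v\in\partial V(p)$. The form of the $h_i$ gives, uniformly in $p$ and $v$ as $x\to\bar x$,

$$0\le y(p)^Th(z)\le-V(p)-v^T(z-p)+o(V(x)).$$

Therefore $v^T(x-z)\ge(1-2L\kappa-o(1))V(x)\ge V(x)/2$. This passes to convex combinations of such $v$. Since $\|x-z\|\le cV(x)$, we get (6). ∎

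Case (a) contains the Mangasarian–Fromovitz condition. It also shows that a feasible point which is not regular is a Fritz John point with zero objective multiplier. Case (b) contains all affine constraints, and all $C^1$ constraints with a local error bound. For smooth problems, error bounds are used as a qualification in [2].

**Remark 1.** Assumption A3 of [16] concerns minimizers only, and the proof there does not treat a feasible limit point reached while the penalty parameter diverges. We do not claim the KKT conclusion under A3. Regularity of the limit points takes its place, and neither condition implies the other.

## 4. Interior-point algorithm

The algorithm keeps an estimate $u$ of $h(x)$. The slacks $w>0$ and the dual variables $y>0$ solve

$$w_iy_i=\mu\ \ (i=1,\dots,m),\qquad w-u=\lambda y,\qquad\lambda\ge0,\quad\|y\|\le1,\quad\lambda(1-\|y\|)=0.\tag{7}$$

These are the optimality conditions of (2) in $w$, with $u$ in place of $h(x)$. The scalar $\lambda$ acts as a dual regularization. Solving (7) is a monotone scalar problem in $\lambda$, because $y_i=2\mu/\big(u_i+\sqrt{u_i^2+4\lambda\mu}\big)$. The multiplier estimate for (1) is $y/\tau$.

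Each step uses one derivative sample. It moves $x$, updates $u$ by the linearized constraints, and corrects the direction $\Delta x$ by the sampled gradient of the Lagrangian. Steps are grouped into *blocks*, and blocks into *stages*. Constraint values are sampled only at the first point of a stage. In Figure 1, $\Pi_D$ is the projection onto the ball of radius $D$ about the origin.

```
STAGE(τ, q, a, R)                    (starts from, and updates, x)
  ε := 1/q,  K := q²,  T := a²q²,  D := ε/T,  μ := ε²/a
  u := mean of T value samples at x
  For k = 1, ..., K                                       (block k)
     x[k] := x,  u[k] := u,  Δx := 0
     Repeat T times                                       (one step)
        Solve (7) for (w, y)
        Draw θ uniformly in [0,1], ζ uniformly in the unit ball
        Draw a derivative sample (g, J) at p := x + θΔx + μζ
        x := x + Δx,   u := u + JΔx
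        Δx := Π_D( Δx − (D/√T)(τg − Jᵀy) )
     y[k] := mean of the T vectors y of this block
     If ‖x − x⁰‖ > R, abandon the stage
  Draw k uniformly in {1, ..., K}
  Output  x̂ := x[k],  ŷ := y[k]/τ,  û := u[k]

MAIN
  x := x⁰,  τ := 1,  R := 1
  For j = 1, 2, ...
     Run STAGE(τ, j·2^j, j³, R)
     If it was abandoned:
        x := x⁰,  R := 2R,  τ := τ/2                      (restart)
     Else if ‖û⁻‖ > 2^(−j)  or  max_k ‖u[k]⁻‖ > 1/j:
        τ := τ/2
```

*Fig. 1. The algorithm.*

A superscript $s$ marks the quantities used in step $s$, so $\{x^s\}$ is the sequence of all iterates. A subscript $j$ marks stage $j$. In particular, $\varepsilon_j=2^{-j}/j$. We write $x_{[k+1]}$ for the end point of block $k$. All iterates of block $k$ lie within $\varepsilon$ of $x_{[k]}$, and all its sample points lie within $2\varepsilon$.

## 5. Convergence analysis

We begin with the slacks and the dual variables. Define

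$$\psi(u)=\max\Big\{-y^Tu+\mu\sum_i\log y_i:\ y>0,\ \|y\|\le1\Big\}.\tag{8}$$

**Lemma 2.** *Let $0<\mu\le1$. System (7) has a unique solution, and the following hold.*

*(a) $\nabla\psi(u)=-y$, and $\nabla\psi$ is $(1/\mu)$-Lipschitz.*

*(b) $0\le\|u^-\|-\psi(u)\le2\mu\|u\|+m\mu\log(\sqrt m/\mu)$.*

*(c) $\|u^-\|\le\lambda=m\mu-y^Tu$.*

*(d) If $u^-\ne0$, then $\big\|y-u^-/\|u^-\|\big\|\le2\sqrt{m\mu/\|u^-\|}$.*

**Proof.** The objective in (8) is $\mu$-strongly concave on the feasible set, and (7) is its optimality system. This gives existence and uniqueness. Part (a) is the standard property of the conjugate of a strongly convex function.

The left inequality in (b) holds because $\log y_i\le0$. For the right one, choose $y^*\ge0$ with $\|y^*\|\le1$ and $-u^Ty^*=\|u^-\|$. Then evaluate (8) at $(1-\mu)y^*+\mu(1,\dots,1)/\sqrt m$.

By (7), $y^Tu=m\mu-\lambda\|y\|^2=m\mu-\lambda$ and $\|u^-\|\le\|w-u\|=\lambda$. This is (c).

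If $u^-\ne0$, then $\lambda>0$ and $\|y\|=1$. Moreover, $0\le\lambda y_i-u_i^-=\min\{w_i,\lambda y_i\}\le\sqrt{\lambda\mu}$. Part (d) follows from (c) and the inequality

$$\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|\le\frac{2\|v-v'\|}{\|v\|},\tag{9}$$

applied to $v=\lambda y$ and $v'=u^-$. ∎

Put $\Phi=\tau f+V$, and associate with block $k$ the vector

$$\sigma_{[k]}=\frac1T\sum_{s\in\text{block }k}\big(\tau\nabla f(p^s)-A(p^s)^Ty^s\big).$$

It is defined almost surely, because $p^s$ has a density. We write $\hat\sigma$ for this vector in the block drawn for output.

In the next two lemmas, $q\ge2$ and $1\le a\le q^3$ are integers and $0<\tau\le1$. The set $B$ is a closed ball or $\mathbb R^n$, and (5) holds with constant $L$ at distance less than $2$ from $B$. A block is *covered* if it is executed and if it and all earlier blocks of its stage start in $B$. Whether a block is covered is known at its start.

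**Lemma 3.** *For each stage there are random variables $e,E\ge0$ with the following properties.*

*(a) $\|u^s-h(x^s)\|\le e$ at all iterates of covered blocks, end points included.*

*(b) If blocks $k,\dots,l$ are covered, then*

$$\Phi(x_{[l+1]})\le\Phi(x_{[k]})-\varepsilon\sum_{i=k}^l\|\sigma_{[i]}\|+E.\tag{10}$$

*(c) Conditionally on the earlier stages, $\mathbb Ee\le4L\varepsilon/a$ and $\mathbb EE\le C/a$. The constant $C$ depends only on $L$, $m$ and an upper bound for $\|h(x_{[1]})\|$. If no block is covered, $e=E=0$.*

**Proof.** All maxima and sums below are over covered blocks.

*Tracking errors.* Let $h_\mu(x)=\mathbb Eh(x+\mu\zeta)$. This function is $C^1$, its Jacobian is $\mathbb EA(x+\mu\zeta)$, and $\|h_\mu-h\|\le L\mu$ at the iterates. The vectors $x^s$, $\Delta x^s$ and $y^s$ are determined before the draws of step $s$. Averaging over the sample, then $\zeta$, then $\theta$ gives

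$$\mathbb E[J^s\Delta x^s\mid\text{past}]=h_\mu(x^{s+1})-h_\mu(x^s).$$

So the increments of $u^s-h_\mu(x^s)$ are martingale differences with second moments at most $L^2D^2$. By Doob's inequality, the expected maximal norm of their partial sums is at most $2LD\sqrt{KT}=2L\varepsilon/a$.

The initial mean of value samples has expected error at most $L/\sqrt T=L\varepsilon/a$. Passing between $h_\mu$ and $h$ costs at most $2L\mu\le L\varepsilon/a$. Hence $e=\max_s\|u^s-h(x^s)\|$ satisfies (a) and (c).

For the analysis only, start $\varphi$ at $f(x_{[1]})$ and update it by $\varphi^{s+1}=\varphi^s+(g^s)^T\Delta x^s$. By the same argument, $e'=\max_s|\varphi^s-f(x^s)|$ satisfies $\mathbb Ee'\le3L\varepsilon/a$.

The function $\psi$ is 1-Lipschitz, and $\|h(x^s)\|\le\|h(x_{[1]})\|+Lq$. By Lemma 2(b), $e''=\max_s|\psi(u^s)-V(x^s)|$ satisfies

$$e''\le e+2\mu\big(\|h(x_{[1]})\|+Lq\big)+m\mu\log(\sqrt m/\mu).$$

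Since $1/\mu=aq^2\le q^5$, we get $\mathbb Ee''\le C'/a$, with $C'$ of the form required in (c).

*Descent in one block.* Put $d^s=\tau g^s-(J^s)^Ty^s$ and $\Psi^s=\tau\varphi^s+\psi(u^s)$. By Lemma 2(a),

$$\Psi^{s+1}-\Psi^s\le(d^s)^T\Delta x^s+\frac{D^2}{2\mu}\|J^s\|^2.$$

Sum this over block $k$ and apply Lemma A1 of the Appendix. With $\bar d$ the mean of the $d^s$ in the block, the change of $\Psi$ is at most $-\varepsilon\|\sigma_{[k]}\|+r_k$, where

$$r_k=\frac{D^2}{2\mu}\sum_s\|J^s\|^2+\frac{\varepsilon}{2\sqrt T}\Big(1+\frac1T\sum_s\|d^s\|^2\Big)+\varepsilon\|\bar d-\sigma_{[k]}\|.$$

We have $\mathbb E\|d^s\|^2\le4L^2$. The vector $\bar d-\sigma_{[k]}$ is a mean of $T$ martingale differences with second moments at most $4L^2$. Therefore

$$\mathbb E\sum_kr_k\le\frac{KTD^2L^2}{2\mu}+\frac{K\varepsilon}{\sqrt T}\Big(\frac12+2L^2+2L\Big)\le\frac{5L^2}a,$$

because $KTD^2/\mu=K\varepsilon/\sqrt T=1/a$.

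Finally, $|\Psi^s-\Phi(x^s)|\le e'+e''$. So $E=\sum_kr_k+2e'+2e''$ satisfies (b) and (c). ∎

The next lemma says what a small $\sigma_{[k]}$ certifies.

**Lemma 4.** *Consider a covered block. Write $x,y,\sigma$ for $x_{[k]},y_{[k]},\sigma_{[k]}$, and put $\delta=e+3L\varepsilon$. Then*

$$\sigma\in\tau\,\partial_{2\varepsilon}f(x)-\sum_iy_i\,\partial_{2\varepsilon}h_i(x),\qquad y^Th(x)^+\le m\mu+2\delta,\tag{11}$$

$$\nu_{2\varepsilon}(x,y/\tau)\le\big(\|\sigma\|+m\mu+2\delta+2V(x)\big)/\tau.\tag{12}$$

*If $V(x)\ge2\delta$, then also*

$$\operatorname{dist}\big(0,\partial_{2\varepsilon}V(x)\big)\le\|\sigma\|+L\Big(\tau+\frac{4\delta}{V(x)}+3\sqrt{\frac{m\mu}{V(x)}}\Big).\tag{13}$$

**Proof.** The inclusion in (11) holds because the sets $\partial_{2\varepsilon}$ are convex and $y^s>0$.

In every step of the block, $u^s$ is within $\delta$ of both $h(x)$ and $h(p^s)$. Since $\|y^s\|\le1$, Lemma 2(c) gives

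$$(y^s)^Th(x)^+\le V(x)+(y^s)^Th(x)\le\|(u^s)^-\|+(y^s)^Tu^s+2\delta\le m\mu+2\delta.$$

Averaging over $s$ completes the proof of (11). Together with $y^Th(x)^-\le V(x)$ and $\tau\le1$, it gives (12).

Now let $V(x)\ge2\delta$. Then both $\|(u^s)^-\|$ and $V(p^s)$ are at least $V(x)/2$. By Lemma 2(d) and (9),

$$\Big\|y^s-\frac{h(p^s)^-}{V(p^s)}\Big\|\le3\sqrt{\frac{m\mu}{V(x)}}+\frac{4\delta}{V(x)}.$$

The mean of the vectors $\nabla V(p^s)=-A(p^s)^Th(p^s)^-/V(p^s)$ lies in $\partial_{2\varepsilon}V(x)$. Comparing it with $\sigma$ gives (13). ∎

For each positive integer $\rho$, apply Lemma 3 to the ball $B_\rho$ of radius $\rho$ about $x^0$. Call the resulting variables $e_j^\rho$ and $E_j^\rho$. Since $a_j=j^3$, each series below has finite expectation. So, with probability one,

$$\sum_j\big(e_j^\rho/\varepsilon_j+jE_j^\rho\big)<\infty\qquad\text{for every }\rho.\tag{14}$$

**Lemma 5.** *Under B1–B3, with probability one there are finitely many restarts, and the sequence $\{(x^s,w^s)\}$ is bounded.*

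**Proof.** Assume (14). Fix $\rho$ with $X_0\subset B_\rho$, and let $F$ be the maximum of $|f|$ on $B_{\rho+1}$. On this ball the functions $\Phi_j=\tau_j(f+F)+V$ satisfy $V\le\Phi_{j+1}\le\Phi_j$.

Suppose there are infinitely many restarts. Then $\tau_j\to0$ and $R_j\to\infty$. So some stage $i$ starts at $x^0$ and has

$$R_i>\rho,\qquad 2F\tau_i+\sum_{j\ge i}E_j^\rho<\omega.$$

Consider a block in a stage $j\ge i$. Suppose that it and all preceding blocks since the start of stage $i$ begin in $B_\rho$. Its end point $x$ lies in $B_{\rho+1}$, and (10), applied stage by stage, gives

$$V(x)\le\Phi_j(x)\le\Phi_i(x^0)+\sum_{l\ge i}E_l^\rho<V(x^0)+\omega.$$

Thus $x\in X_0\subset B_\rho$. By induction no further restart occurs, which is a contradiction.

Hence $R$ is eventually constant and $\{x^s\}$ is bounded. By (14), for a larger $\rho$ if necessary, $\{u^s\}$ is bounded. By Lemma 2(c), so is $w^s=u^s+\lambda^sy^s$. ∎

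We can now prove the main result.

**Theorem 1.** *Let B1–B3 hold. With probability one, the primal sequence $\{(x^s,w^s)\}$ is bounded, $V(x^s)$ tends to a limit $V_\infty$, and every limit point $\bar x$ of $\{x^s\}$ satisfies*

$$0\in\partial V(\bar x).$$

*Moreover, exactly one of the following cases occurs.*

1. *The parameter $\tau$ is halved finitely often. Then $V_\infty=0$, the dual iterates $y^s/\tau$ are bounded, every limit point of $\{x^s\}$ is a KKT point of (1), and $\nu_{2\varepsilon_j}(\hat x_j,\hat y_j)=O(2^{-j})$.*
2. *$\tau_j\to0$ and $V_\infty>0$. Then $\operatorname{dist}(0,\partial_{2\varepsilon_j}V(\hat x_j))=O(2^{-j})$.*
3. *$\tau_j\to0$ and $V_\infty=0$. Then some limit point of $\{x^s\}$ is feasible and not regular.*

*In particular, if all feasible limit points are regular, then they are all KKT points. The constants in the $O$-terms depend on the run.*

The first $j$ stages use $O(j^{10}2^{4j})$ derivative samples and $O(j^82^{2j})$ value samples. So in Cases 1 and 2, accuracy $\varepsilon$ costs $O(\varepsilon^{-4})$ and $O(\varepsilon^{-2})$ samples respectively, up to logarithms.

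**Proof.** By Lemma 5, almost surely some $B_\rho$ contains all iterates. Fix such a $\rho$ and drop it from the notation. All blocks are now covered. We consider only stages after the last restart.

Define $\Phi_j$ as in Lemma 5 for this $\rho$. These functions are nonnegative and nonincreasing in $j$ on $B_{\rho+1}$. Summing (10) over the stages and using (14), we get

$$\sum_j\varepsilon_j\sum_{k=1}^{K_j}\|\sigma_{[k]}\|<\infty.\tag{15}$$

By (10), the value of $\Phi_j$ at a block start in stage $j$ is exceeded at later block starts by at most $\sum_{i\ge j}E_i$, which tends to zero. So these values converge. If $\tau_j\to0$, it follows that $V(x^s)$ converges.

Given everything before the output is drawn, Markov's inequality bounds the probability of $\|\hat\sigma_j\|>\varepsilon_j$ by

$$\frac1{K_j\varepsilon_j}\sum_k\|\sigma_{[k]}\|=\varepsilon_j\sum_k\|\sigma_{[k]}\|.$$

By (15), the conditional Borel–Cantelli lemma and (14), almost surely for all large $j$,

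$$\|\hat\sigma_j\|\le\varepsilon_j,\qquad e_j\le\varepsilon_j,\qquad\delta_j\le4L\varepsilon_j,\qquad E_j=o(1/j).\tag{16}$$

The sequence $\{x^s\}$ has the same limit points as the sequence of block starts. Also $\sum_jK_j\varepsilon_j=\infty$. So (15) and Lemma A2 give the following fact.

**(F)** Every limit point of $\{x^s\}$ is the limit of a subsequence of block starts along which $\sigma_{[k]}\to0$.

*Case 1.* Suppose $\tau_j=\tau>0$ for all large $j$. Then neither test for halving $\tau$ is met in late stages. Hence

$$\max_kV(x_{[k]})\le1/j+e_j,\qquad V(\hat x_j)\le2^{-j}+e_j.$$

The first inequality gives $V(x^s)\to0$. The second, with (12) and (16), gives the rate. The dual iterates have norm at most $1/\tau$.

Let $\bar x$ be a limit point. Take the subsequence in (F), and refine it so that $y_{[k]}\to\bar y$. By (11) and (P), the pair $(\bar x,\bar y/\tau)$ satisfies (3).

*Case 2.* Suppose $\tau_j\to0$ and $V_\infty>0$. Inequality (13) applies to all late blocks. Along the subsequence in (F) its right side tends to zero, so $0\in\partial V(\bar x)$ by (P).

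In every late stage $\|\hat u^-\|>2^{-j}$, so $\tau_j=O(2^{-j})$. Since $\mu_j\le\varepsilon_j^2$, the rate follows from (13) and (16).

*Case 3.* Suppose $\tau_j\to0$ and $V_\infty=0$, and assume that all limit points are regular. They form a compact set. So a single $\kappa>0$ gives (6) at every infeasible block start of every late stage.

Call a block of stage $j$ *high* if $V(x_{[k]})\ge2^{-j-1}=j\varepsilon_j/2$, and *low* otherwise. For large $j$, a high block has $V(x_{[k]})\ge2\delta_j$ and $\kappa V(x_{[k]})\ge2\varepsilon_j$. By (6), (13) and (16),

$$\kappa\le\|\sigma_{[k]}\|+L\big(\tau_j+32L/j+3\sqrt{2m\varepsilon_j}\big).$$

So for large $j$ every high block satisfies

$$\|\sigma_{[k]}\|\ge\kappa/2>\max\{\varepsilon_j,\,L\tau_j\}.\tag{17}$$

By (16), the block drawn for output is therefore low. Thus $\|\hat u^-\|\le2^{-j-1}+\varepsilon_j\le2^{-j}$, and the first test for halving $\tau$ is not met.

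Next let $x'$ be any block start in a late stage $j$. Let $x''$ be the end point of the last low block before it. That block belongs to stage $j-1$ or $j$, because the output block of stage $j-1$ is low. Hence $V(x'')\le2^{-j}+L\varepsilon_{j-1}$.

All blocks between $x''$ and $x'$ are high. In each of them $\tau f$ changes by at most $\tau L\varepsilon$, which is at most $\varepsilon\|\sigma_{[k]}\|$ by (17). Applying (10) in at most two stages gives

$$V(x')\le V(x'')+E_{j-1}+E_j=o(1/j),$$

uniformly in $x'$. So the second test is not met either. Then $\tau$ is eventually constant, which is a contradiction.

In Cases 1 and 3 every limit point minimizes $V$, so $0\in\partial V(\bar x)$ holds there too. ∎

When the constants are global and known, one stage gives a bound that is not asymptotic and does not depend on $n$.

**Theorem 2.** *Let B1 and B3 hold, with one constant $L$ on all of $\mathbb R^n$. Let $f$ be bounded from below, and let (6) hold with one $\kappa\in(0,1]$ at every infeasible point. Run one stage from $x^0$ with $\tau=\kappa/(4L)$, $a=1$ and $R=\infty$. This uses $\varepsilon^{-4}$ derivative samples and $\varepsilon^{-2}$ value samples.*

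*There is a constant $C_0$, depending only on $L$, $m$, $\kappa$, $\|h(x^0)\|$ and $f(x^0)-\inf f$, such that for all $\pi\in(0,1)$ and $\varepsilon=1/q\le\pi/C_0$,*

$$\Pr\big[\nu_{2\varepsilon}(\hat x,\hat y)\le C_0\varepsilon/\pi\big]\ge1-\pi.$$

**Proof.** Apply Lemma 3 with $B=\mathbb R^n$. Inequality (10) over the whole stage gives

$$\mathbb E(\|\hat\sigma\|+\delta)\le C_1\varepsilon,\qquad C_1=f(x^0)-\inf f+\|h(x^0)\|+C+7L.$$

Put $t=C_1\varepsilon/\pi$. With probability at least $1-\pi$ we have $\|\hat\sigma\|+\delta\le t$. If $C_0$ is large enough, then $t\le\kappa/4$ and $m\mu\le t$.

Suppose that on this event $V(\hat x)\ge400L^2t/\kappa^2$. Then $V(\hat x)\ge2\delta$ and $\kappa V(\hat x)\ge2\varepsilon$. So (6) and (13) give

$$\kappa\le\kappa\Big(\frac14+\frac14+\frac1{100}+\frac3{20}\Big),$$

which is false. Hence $V(\hat x)<400L^2t/\kappa^2$, and (12) gives the claim. ∎

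**Remark 2.** Neither exponent in Theorem 2 can be lowered. For $h\equiv1$ the problem is unconstrained. There, any bound independent of $n$ needs order $\varepsilon^{-4}$ stochastic gradients, even for Lipschitz functions with Lipschitz gradients [3,11].

For the value samples, consider minimizing $|x|$ subject to $x-\vartheta\ge0$, with $\vartheta\in[1,2]$ unknown and standard Gaussian noise in $H$. Derivative samples say nothing about $\vartheta$. A point with $\nu_{2\varepsilon}=O(\varepsilon)$ lies within $O(\varepsilon)$ of $\vartheta$. Estimating a Gaussian mean to this accuracy takes order $\varepsilon^{-2}$ samples.

We finally show that the local rate of [16] can be kept when the data are smooth and exact. Let $z=(x,w,y)$ and

$$b(z)=\big(\nabla f(x)-A(x)^Ty,\ (w_iy_i)_{i=1}^m,\ h(x)-w\big).$$

After each completed stage, start a *Newton trial* from $x=\hat x_j$, $y=\hat y_j$ and $w_i=h_i(\hat x_j)^++\varepsilon_j$. A step of the trial computes $z-b'(z)^{-1}b(z)$ and then raises every component of $w$ and $y$ to at least $\|b(z)\|^2$. Call the result $z'$. The trial continues from $z'$ if $b'(z)$ was nonsingular and

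$$\|b(z')\|\le\tfrac12\|b(z)\|,\qquad\|z'-z\|\le\|b(z)\|^{1/2}.\tag{18}$$

Otherwise the trial is discarded, and it has no effect on the stages.

As in [16], the *standard second-order conditions* are linear independence of the active gradients, strict complementarity and second-order sufficiency.

**Theorem 3.** *Let B2 hold, and let $f$ and $h$ have locally Lipschitz Hessians and be evaluated exactly. A trial that never stops converges to a KKT point. It converges Q-quadratically if that point satisfies the standard second-order conditions. With probability one, either some trial never stops, or no limit point of $\{\hat x_j\}$ is a KKT point satisfying these conditions.*

**Proof.** In a trial that never stops, (18) makes the steps summable and gives $b\to0$. Since $w,y>0$, the limit is a KKT point.

Let $z^*=(x^*,w^*,y^*)$ satisfy the standard conditions. Then $b'(z^*)$ is nonsingular [16, Lemma 4]. So near $z^*$, the quantity $\|b(z)\|$ lies between two positive multiples of $\|z-z^*\|$, and the Newton point has error $O(\|z-z^*\|^2)$. Since $w^*,y^*\ge0$, raising a component adds at most $\|b(z)\|^2$ to its error. Hence $\|z'-z^*\|=O(\|z-z^*\|^2)$. So a trial that comes close enough to $z^*$ satisfies (18) forever and converges Q-quadratically.

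Suppose now that all trials stop and that $\hat x_j\to x^*$ along a subsequence. Since $\tau_j\ge2^{1-j}$, we have $\varepsilon_j/\tau_j\to0$. So (11) and (16) give

$$\nabla f(\hat x_j)-A(\hat x_j)^T\hat y_j\to0,\qquad\hat y_j^Th(\hat x_j)^+\to0.$$

Along the subsequence, the multipliers of the inactive constraints tend to zero. Linear independence then gives $\hat y_j\to y^*$. So some trial starts as close to $z^*$ as we like and never stops, which is a contradiction. ∎

## 6. Concluding remarks

Boundedness of the primal iterates and stationarity of all their limit points for the violation can be guaranteed without differentiability or exact data. One bounded level set of the violation is the only global assumption on the problem. Regularity of the limit points is needed only to exclude Case 3 of Theorem 1. Some such condition is necessary, because a problem such as $\min x$ subject to $-x^2\ge0$ has no KKT point.

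The guarantees are first-order. Like the method of [16], the algorithm may approach an infeasible stationary point of a feasible problem. We give no rate in Case 3. The steps in Figure 1 are short, and the method has not been tested numerically. It would be useful to find parameter rules that allow longer steps when the noise is small.

## 7. Appendix

The first lemma is the regret bound for online gradient descent [22], in the form used in [11].

**Lemma A1.** *Let $d^1,\dots,d^T\in\mathbb R^n$ have mean $\bar d$. Let $\Delta^1=0$ and $\Delta^{s+1}=\Pi_D(\Delta^s-\alpha d^s)$, where $\alpha=D/\sqrt T$ and $D=\varepsilon/T$. Then*

$$\sum_{s=1}^T(d^s)^T\Delta^s\le-\varepsilon\|\bar d\|+\frac\varepsilon{2\sqrt T}\Big(1+\frac1T\sum_{s=1}^T\|d^s\|^2\Big).$$

**Proof.** Choose $v$ with $\|v\|=D$ and $\bar d^Tv=-D\|\bar d\|$. The projection is nonexpansive, so

$$2\alpha(d^s)^T(\Delta^s-v)\le\|\Delta^s-v\|^2-\|\Delta^{s+1}-v\|^2+\alpha^2\|d^s\|^2.$$

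Sum over $s$ and divide by $2\alpha$. ∎

**Lemma A2.** *Let $\|z_{k+1}-z_k\|\le t_k$ and $c_k\ge0$, with $\sum_kt_k=\infty$ and $\sum_kt_kc_k<\infty$. Then every limit point $\bar z$ of $\{z_k\}$ is the limit of a subsequence along which $c_k\to0$.*

**Proof.** Otherwise there are $r,c>0$ such that $c_k\ge c$ for all large $k$ in the set $I=\{k:\|z_k-\bar z\|\le2r\}$. Then $\sum_{k\in I}t_k<\infty$. Choose $l$ with $\|z_l-\bar z\|\le r$ and $\sum_{k\in I,\,k\ge l}t_k\le r$. By induction, every $k\ge l$ belongs to $I$. This contradicts $\sum_kt_k=\infty$. ∎

## References

[1] A. Alacaoglu and S. J. Wright, *Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints*, Proc. AISTATS, 2024.

[2] R. Andreani, G. Haeser, R. W. Prado, M. L. Schuverdt and L. D. Secchin, *Global convergence of a second-order augmented Lagrangian method under an error bound condition*, Journal of Optimization Theory and Applications, 2025.

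[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, *Lower bounds for non-convex stochastic optimization*, Math. Programming, 199, 165–214, 2023.

[4] D. Boob, Q. Deng and G. Lan, *Stochastic first-order methods for convex and nonconvex functional constrained optimization*, Math. Programming, 197, 215–279, 2023.

[5] H.-F. Chen and Y.-M. Zhu, *Stochastic approximation procedures with randomly varying truncations*, Scientia Sinica, Series A, 29, 1986.

[6] L. Chen and D. Goldfarb, *Interior-point $l_2$-penalty methods for nonlinear programming with strong global convergence properties*, Math. Programming, 108(1), 1–36, 2006.

[7] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[8] F. E. Curtis, X. Jiang and Q. Wang, *Single-loop deterministic and stochastic interior-point algorithms for nonlinearly constrained optimization*, arXiv:2408.16186, 2024.

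[9] F. E. Curtis, Z. Khatti and D. P. Robinson, *A retrospective-approximation interior-point method*, arXiv:2610.38857, 2026.

[10] F. E. Curtis and M. L. Overton, *A sequential quadratic programming algorithm for nonconvex, nonsmooth constrained optimization*, SIAM Journal on Optimization, 22(2), 474–500, 2012.

[11] A. Cutkosky, H. Mehta and F. Orabona, *Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion*, Proc. ICML, 2023.

[12] Y.-H. Dai, X.-W. Liu and J. Sun, *A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs*, arXiv:1807.02900, 2018.

[13] A. Daniilidis and D. Drusvyatskiy, *Pathological subgradient dynamics*, SIAM Journal on Optimization, 30(2), 2020.

[14] A. A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Programming, 13, 14–22, 1977.

[15] B. Grimmer and Z. Jia, *Goldstein stationarity in Lipschitz constrained optimization*, arXiv:2310.03690, 2023.

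[16] I. Griva, D. F. Shanno, R. J. Vanderbei and H. Y. Benson, *Global convergence of a primal-dual interior-point method for nonlinear programming*, Algorithmic Operations Research, 3, 12–29, 2008.

[17] O. Hinder and Y. Ye, *A one-phase interior point method for nonconvex optimization*, arXiv:1801.03072, 2018.

[18] Z. Li, P.-Y. Chen, S. Liu, S. Lu and Y. Xu, *Stochastic inexact augmented Lagrangian method for nonconvex expectation constrained optimization*, Computational Optimization and Applications, 87, 2024.

[19] W. Liu and Y. Xu, *A single-loop SPIDER-type stochastic subgradient method for expectation-constrained nonconvex nonsmooth optimization*, arXiv:2501.19214, 2025.

[20] A. Ruszczyński, *A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization*, SIAM Journal on Control and Optimization, 59(3), 2021.

[21] N. Xiao, K. Ding, X. Hu and K.-C. Toh, *Developing Lagrangian-based methods for nonsmooth nonconvex optimization*, arXiv:2404.09438, 2024.

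[22] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, Proc. ICML, 2003.
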